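# Short Proofs of the Bounds for Linkage Discovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—The linkage graph of a function on $\{0,1\}^n$ records which groups of bits interact. Choi, Jung, and Moon bounded the number of function evaluations with which an algorithm of Heckendorn and Wright recovers this graph. They used the Kruskal–Katona theorem for arbitrary bounded functions, and a long second moment calculation followed by two couplings for three random models. In this paper, both upper bounds are proved at full strength by direct counting. For the arbitrary case, the pigeonhole principle is applied to one telescoping product, and no shadow theorem, entropy inequality, or induction on the order is needed for the count. For the random models, a greedy selection and a union bound treat all three models together and give an explicit failure probability. The lower bound and the required properties of the algorithm are proved as well, so that the account is self-contained.**

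***Index Terms*—Black box scenario, complexity analysis, linkage discovery, linkage graph, pigeonhole principle, random hypergraphs.**

## I. Introduction

### A. Linkage in the Black Box Scenario

An evolutionary algorithm can recombine solutions more effectively if it knows which bits of the encoding interact. This raises the question of how many fitness evaluations it takes to learn the interactions.

Let $[n]=\{1,\dots,n\}$, and call the size of a set its *order*. The *support* of a function $f:\{0,1\}^n\to\mathbb R$ consists of the bits on which it depends. The function is *$k$-bounded* if it is a sum of functions whose supports have order at most $k$. A nonempty set $H\subseteq[n]$ is a *hyperedge* if, however $f$ is written as a finite sum $\sum_i f_i$, the support of some $f_i$ contains $H$. The hyperedges form the *linkage graph* $G_f$. Nonempty subsets of hyperedges are hyperedges, and the hyperedges of a $k$-bounded function have order at most $k$.

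The task is to determine $G_f$ from $n$, $k$, and evaluations of $f$. Heckendorn and Wright [1] gave a randomized algorithm for it. Choi, Jung, and Moon [2] named that algorithm HCA and proved Theorems 1–3 below, which keep their numbering. Throughout, $k$, $0<\varepsilon<1$, $0\le\alpha<1$, and the integer $h\ge0$ are constants, $n\ge2$, and logarithms are natural.

### B. Contributions: Arbitrary Case

*Theorem 1:* Let $2\le m=\mathcal O(n^{k-\delta})$ for a constant $\delta>0$. A randomized algorithm needs $\Omega(m\log n/\log m)$ evaluations if it is to output $G_f$ with probability at least $1-\varepsilon$ for every $k$-bounded $f$ with $m$ maximal hyperedges.

The proof of this lower bound in [2] is already short, and we include it only for completeness. The main theorem is the following upper bound.

*Theorem 2:* Let $f$ be $k$-bounded with $m=\Theta(n^{h+\alpha})$ maximal hyperedges. Then HCA outputs $G_f$ with probability at least $1-\varepsilon$ and makes $\mathcal O(n^{\hat q}\log n)$ evaluations, where
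$$\hat q=\max\left\{\frac{(h+\alpha)(h+2)}{h+1},\ h+1\right\}.$$

Our proof shows that every tested set of order greater than $h+1$ consists of a hyperedge and one more vertex, taken from a short list. The argument (Lemma 3) counts the tested sets of all these orders at once.

### C. Contributions: Random Models

Let $N=\binom nk$. Each of the three models of [2] selects a family $\mathcal S$ of $k$-order subsets of $[n]$.

1. In $\mathcal F(n,p,k)$, the sets are selected independently, each with probability $p$.
2. In $\tilde{\mathcal F}(n,\tilde m,k)$, there are $\tilde m$ uniform draws without replacement.
3. In $\tilde{\mathcal F}'(n,\tilde m,k)$, there are $\tilde m$ uniform draws with replacement.

The fitness function is $f=\sum_{S\in\mathcal S}f_S$, where $f_S$ is an arbitrary function of the bits in $S$. In the last two models we put $p=\tilde m/N$.

*Theorem 3:* Let $f$ come from any of the three models, with $Np=\Theta(n^{h+\alpha})$. With probability tending to one, HCA run with error bound $\varepsilon$ makes $\mathcal O(n^{\tilde q}\log n)$ evaluations, where
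$$\tilde q=\max\{\alpha(h+2),\ h+1\}.$$

This theorem has by far the longest proof in [2]. We again bound the length of a list of vertices, and compute no variances. The probability obtained is at least $1-n^{-k}$.

### D. Organization

Section II describes HCA and the earlier arguments closest to ours. Sections III, IV, and V prove Theorems 1, 2, and 3, respectively, and are independent of one another. Section VI compares the proofs with the earlier ones.

## II. Previous Works

### A. Algorithm for Linkage Discovery

Write $1_A$ for the indicator string of a set $A$, and $\oplus$ for bitwise addition modulo 2. Heckendorn and Wright [1] test a set $H$ at a string $x$ by computing
$$\mathfrak L(f,H,x)=\sum_{A\subseteq H}(-1)^{|A|}f(x\oplus1_A).$$
Let $t=\lceil 2^k\log((2n)^k/\varepsilon)\rceil$. The algorithm is as follows.

> **HCA.** Regard the empty set as accepted. For $j=1,\dots,k$, test every $j$-order set $H$ whose $(j-1)$-order subsets have all been accepted. To do so, draw up to $t$ independent uniform strings $x$, and accept $H$ as soon as $\mathfrak L(f,H,x)\ne0$. Output the nonempty accepted sets.

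The next two lemmas contain the facts about HCA that any analysis of it needs. They are essentially in [1] and [2]. Recall that every $f$ has a unique *Walsh expansion* $f=\sum_{S\subseteq[n]}\hat f(S)\psi_S$, where $\psi_S(x)=\prod_{i\in S}(-1)^{x_i}$.

*Lemma 1:* Let $f$ be $k$-bounded and let $H\subseteq[n]$ be nonempty.

a) $H$ is a hyperedge if and only if $\hat f(S)\neq0$ for some $S\supseteq H$.

b) If $H$ is not a hyperedge, then $\mathfrak L(f,H,x)=0$ for all $x$.

c) If $H$ is a hyperedge and $x$ is uniform, then $\Pr[\mathfrak L(f,H,x)\ne0]\ge2^{-k}$.

*Proof:* For the "only if" part of a), apply the definition of a hyperedge to the Walsh expansion. Conversely, if $\hat f(S)\ne0$ and $f=\sum_if_i$, then $\hat f_i(S)\neq0$ for some $i$. The expansion of $f_i$ uses only bits of its support, so that support contains $S$.

We have $\mathfrak L(\psi_S,H,x)=\psi_S(x)\sum_{A\subseteq H}(-1)^{|A\setminus S|}$. The last sum is $2^{|H|}$ if $H\subseteq S$ and zero otherwise. Hence
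$$\mathfrak L(f,H,x)=2^{|H|}\sum_{S\supseteq H}\hat f(S)\psi_S(x),\tag{1}$$
which gives b).

For c), take a maximal $S\supseteq H$ with $\hat f(S)\ne0$. Then $|S|\le k$ by a). For every $x$, the definition of $\mathfrak L$ and (1) give
$$\sum_{A\subseteq S\setminus H}(-1)^{|A|}\mathfrak L(f,H,x\oplus1_A)=\mathfrak L(f,S,x)=\pm2^{|S|}\hat f(S)\ne0.$$
So at least one of the at most $2^k$ terms on the left is nonzero. Each $x\oplus 1_A$ is uniform when $x$ is, and c) follows from the union bound. □

We abbreviate $H\cup\{v\}$ and $H\setminus\{v\}$ to $H+v$ and $H-v$. Given a family $\mathcal S$ of subsets of $[n]$, call $H$ a *candidate* if, for every $v\in H$, the set $H-v$ lies in some member of $\mathcal S$. For an integer $d\ge1$, let $C_d(\mathcal S)$ be the number of candidates of order greater than $d$.

*Lemma 2:* Let $f$ be $k$-bounded, and suppose that each hyperedge lies in a member of $\mathcal S$. Then HCA outputs $G_f$ with probability at least $1-\varepsilon$. For every $d\ge1$, each run makes
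$$\mathcal O\big((n^d+C_d(\mathcal S))\log n\big)$$
evaluations.

*Proof:* By Lemma 1 b), every set that passes its test is a hyperedge. Hence every tested set of order greater than $d$ is a candidate. There are at most $n^d$ nonempty sets of order at most $d$, and testing one set costs at most $2^kt=\mathcal O(\log n)$ evaluations.

To bound the error, draw the $t$ strings for every set in advance. By Lemma 1 c), all the strings of a given hyperedge return zero with probability at most $(1-2^{-k})^t\le\varepsilon n^{-k}$. There are at most $n^k$ hyperedges, so with probability at least $1-\varepsilon$ this happens to none of them. In that case no hyperedge is missed, since a smallest missed one would have been tested and accepted. □

### B. Counting Candidates

After Lemma 2, both upper bounds are questions about $C_d(\mathcal S)$.

For the arbitrary case, [2] applies Lovász's form of the Kruskal–Katona theorem to each order separately. The shortest proof of that form known to us is Keevash's [3], an induction on the order that passes to vertex links and separates large degrees from small ones. The required order of magnitude also follows from the Loomis–Whitney inequality [4], or from Shearer's entropy inequality as in Friedgut and Kahn [5].

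The estimate in our Lemma 3 is therefore known, and so is the use of heavy vertices. For triangles, that idea goes back to Itai and Rodeh [6]. Ngo *et al.* [7] apply it recursively to joins of Loomis–Whitney type, and Chakrabarti and Haris [8] count simplices using degrees relative to previously selected vertices. Our telescoping product is a pointwise form of the entropy chain rule. Abo Khamis, Ngo, and Suciu [9] develop such pointwise arguments in much greater generality. What we contribute is a one-step form of the count, which we have not found in the literature.

For the random models, we bound an upper tail by extracting disjoint witnesses. This method is due to Erdős and Tetali [10] and Spencer [11]; see also the survey [12]. Our contribution there is the reduction (Lemma 4) after which the crudest version of the method suffices.

Other algorithms use fewer evaluations than HCA. Choi, Jung, and Kim [13] achieve $\mathcal O(m\log n)$, and Erginbas *et al.* [14] treat sparse polynomials under a noncancellation assumption. Those results do not bound the cost of HCA, which is the subject of Theorems 2 and 3.

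## III. Lower Bound for Linkage Discovery

We follow the counting argument of [2], writing out the averaging step for which Yao's minimax principle is cited there.

*Proof of Theorem 1:* For a family $P$ of $m$ sets of order $k$, let $f_P=\sum_{S\in P}\prod_{i\in S}x_i$. We have $\prod_{i\in S}x_i=2^{-k}\sum_{T\subseteq S}(-1)^{|T|}\psi_T$. By Lemma 1 a), the maximal hyperedges of $f_P$ are thus exactly the members of $P$, so the $\binom Nm$ functions $f_P$ have distinct linkage graphs.

Suppose that the algorithm makes at most $\tau$ evaluations. By averaging, some fixed outcome of its random choices is correct for at least $(1-\varepsilon)\binom Nm$ of these functions. With that outcome fixed, the output is determined by the answers received, each of which lies in $\{0,\dots,m\}$. Therefore
$$(m+1)^\tau\ge(1-\varepsilon)\binom Nm\ge(1-\varepsilon)(N/m)^m.$$
Since $N/m=\Omega(n^\delta)$, taking logarithms gives the theorem. □

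## IV. Upper Bound for Linkage Discovery

*Lemma 3:* If $\mathcal S$ consists of $m\ge1$ sets of order at most $k$, then
$$C_d(\mathcal S)\le k\,3^k\,m^{1+1/d}.$$

*Proof:* Let $\deg T$ be the number of members of $\mathcal S$ that contain $T$. When $\deg T>0$, call a vertex $v\notin T$ *heavy for $T$* if
$$\deg(T+v)\ge m^{-1/d}\deg T.$$
Since $\sum_{v\notin T}\deg(T+v)\le k\deg T$, at most $km^{1/d}$ vertices are heavy for $T$.

Let $H$ be a candidate of order greater than $d$. Pick distinct $v_1,\dots,v_d\in H$ and put $T_i=\{v_1,\dots,v_i\}$, with $T_0=\emptyset$. As $T_d$ is a proper subset of $H$, we have $\deg T_d\ge1$, and so
$$\prod_{i=1}^d\frac{\deg T_i}{\deg T_{i-1}}=\frac{\deg T_d}{m}\ge\frac1m.$$
Some factor is at least $m^{-1/d}$, that is, some $v_i$ is heavy for $T_{i-1}$. Moreover, $H-v_i$ lies in a member of $\mathcal S$. Hence $H$ has the form $B+v$, where
$$T\subseteq B\subseteq S\in\mathcal S\quad\text{and}\quad v\text{ is heavy for }T.$$
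There are at most $3^km$ such triples $(T,B,S)$, and each allows at most $km^{1/d}$ vertices $v$. □

*Proof of Theorem 2:* Apply Lemmas 2 and 3 to the family of maximal hyperedges, with $d=h+1$. The error probability is at most $\varepsilon$, and the number of evaluations is
$$\mathcal O\big((n^{h+1}+m^{(h+2)/(h+1)})\log n\big)=\mathcal O(n^{\hat q}\log n).\qquad\square$$

## V. Behaviors on Random Models

Let $\mathcal S$ be the selected family and let $d=h+1$. By the definition of a hyperedge, Lemma 2 applies to $\mathcal S$ whatever the functions $f_S$ are. If $d\ge k$, then HCA tests at most $n^k\le n^d$ sets and Theorem 3 is immediate. We assume from now on that $d<k$.

Only one property of the models is used. For distinct $k$-order sets $S_1,\dots,S_\ell$,
$$\Pr[S_1,\dots,S_\ell\in\mathcal S]\le p^\ell.\tag{2}$$
In the first model, equality holds. In the other two, the probability is zero if $\ell>\tilde m$. Otherwise it equals $\prod_{i=0}^{\ell-1}\frac{\tilde m-i}{N-i}\le p^\ell$ in the second model. In the third, there are at most $\tilde m^\ell$ ways to assign distinct draws to the sets, and each assignment is realized with probability $N^{-\ell}$.

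### A. From Candidates to Extensions

Let $A$ have order $d$. We say that a vertex $v\notin A$ *extends* $A$ if, for each $a\in A$, some member of $\mathcal S$ contains $A-a+v$ but not $a$. Choosing one such member for each $a$ gives $d$ *witnesses* for $v$. They all contain $v$, and they are distinct because they meet $A$ in different sets. Let $X_A$ be the number of vertices that extend $A$.

*Lemma 4:* $C_d(\mathcal S)\le 2^k|\mathcal S|\,(1+\max_AX_A)$.

*Proof:* At most $2^k|\mathcal S|$ sets lie in a member of $\mathcal S$. Let $H$ be a candidate of order greater than $d$ that lies in no member. Write $H=B+v$ with $v\notin B$, and let $A$ consist of the $d$ smallest elements of $B$. For each $a\in A$, some member contains $H-a$, and that member cannot contain $a$. So $v$ extends $A$. Since $B$ lies in a member, there are at most $2^k|\mathcal S|$ choices for $B$. Each determines $A$ and leaves at most $X_A$ choices for $v$. □

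### B. Bounding the Extensions

Put $\mu=n\,(n^{k-d}p)^d$.

*Lemma 5:* For every $d$-order set $A$ and every integer $s\ge1$,
$$\Pr[X_A\ge kds]\le(e\mu/s)^s.$$

*Proof:* Suppose that $X_A\ge kds$. Choose $s$ extending vertices one after another, together with their witnesses, so that each new vertex lies outside all earlier witnesses. This is possible because the witnesses of one vertex cover at most $kd$ vertices. Every witness contains its own vertex, so the $s$ vertices are distinct and so are the $ds$ witnesses.

There are at most $\binom ns$ choices for the set of vertices. Each witness must then contain a prescribed $d$-order set $A-a+v$, which leaves at most $n^{k-d}$ choices for it. By (2) and the union bound,
$$\Pr[X_A\ge kds]\le\binom ns\,n^{(k-d)ds}\,p^{ds}\le(e\mu/s)^s.\qquad\square$$

*Proof of Theorem 3:* Let $\lambda=Np$, and set
$$r=\lceil e^2\lambda+2k\log n\rceil,\qquad s=\lceil e^2\mu+2k\log n\rceil.$$
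By (2),
$$\Pr[|\mathcal S|\ge r]\le\binom Nrp^r\le(e\lambda/r)^r\le e^{-r}\le n^{-2k}.$$
By Lemma 5, $\Pr[X_A\ge kds]\le e^{-s}\le n^{-2k}$ for each of the at most $n^d$ sets $A$. Since $1+n^d\le n^k$, none of these events occurs with probability at least $1-n^{-k}$. In that case Lemma 4 gives $C_d(\mathcal S)=\mathcal O(rs)$.

Now $\lambda=\mathcal O(n^{h+\alpha})$ and $n^{k-d}p=\mathcal O(n^{\alpha-1})$. Hence $\mu=\mathcal O(n^{1-(1-\alpha)(h+1)})$, which implies both $\mu=\mathcal O(n^\alpha)$ and $\lambda\mu=\mathcal O(n^{\alpha(h+2)})$. Because $\alpha<1$,
$$rs=\mathcal O\big(\lambda\mu+n^{h+\alpha}\log^2n\big)=\mathcal O\big(n^{\alpha(h+2)}+n^{h+1}\big).$$
Lemma 2 completes the proof. □

HCA never tests more than $n^k$ sets, so the exceptional event adds only $\mathcal O(\log n)$ to the expected number of evaluations. The bound of Theorem 3 therefore also holds on average, which recovers Propositions 2–4 of [2].

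## VI. Discussion and Future Work

Both upper bounds came from writing a candidate as a subset of a member of $\mathcal S$ plus one vertex from a short list.

In the arbitrary case, the list consists of heavy vertices. Lemma 3 replaces the Kruskal–Katona theorem together with its proof, the conversion from generalized binomial coefficients, and the maximization over orders. It also avoids the recursion in [3] and [7] and the entropy inequality in [5]. It does not give the sharp constant of [3], but Theorem 2 does not depend on that constant.

In the random case, the list consists of extending vertices. Lemmas 4 and 5 replace the covariance estimates for overlapping candidates in the Appendix of [2], and inequality (2) replaces both couplings. The proof holds unchanged for any distribution on families of $k$-order sets that satisfies (2) with $p=\mathcal O(n^{h+\alpha-k})$. It would be interesting to know what bound holds for models in which a few bits occur in a large share of the subfunctions, where this condition fails.
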